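\documentclass[a4paper,11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\bR}{\beta_{\rm R}}
\newcommand{\bA}{\beta_{\rm abs}}
\newcommand{\im}{\mathrm{i}}

\begin{document}
\title{The Gap between Diagonal Riccati Stability and Absolute Stability for Triangular Systems with One Delayed Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diagonal Riccati stability of a pair $A, B$ guarantees global stability of the associated generalised Lotka-Volterra systems, for all delays and all admissible nonlinearities. We study how conservative this test is when $A$ is an $n\times n$ lower triangular Hurwitz matrix and $B$ has a single non-zero entry, in its upper right corner. We construct examples in which the true stability threshold for this entry exceeds the Riccati threshold by a factor of exactly $2^{k/2}$, where $k=\lfloor n/2\rfloor-1$. This factor is the largest possible when every submatrix of $A$ lying below the diagonal has rank at most two. Without the rank condition, the factor is at most the square root of the Fibonacci number $F_{n-1}$.
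\end{abstract}

\section{Introduction and Preliminaries}
This paper addresses the following question. A pair $A,B\in\R^{n\times n}$ is called \emph{diagonally Riccati stable} if
\begin{equation}
\label{eq:Ricc}
A^TP+PA+Q+PBQ^{-1}B^TP\prec 0
\end{equation}
for some diagonal $P\succ0$, $Q\succ0$. Aleksandrov and Mason \cite{AM} proved that, for such a pair, an interior equilibrium of the generalised Lotka-Volterra system
\begin{equation}
\label{eq:GLV}
\dot x_i(t)=g_i(x_i(t))\Big(c_i+\sum_{j=1}^n a_{ij}f_j(x_j(t))+\sum_{j=1}^n b_{ij}f_j(x_j(t-\tau))\Big),\quad 1\le i\le n,
\end{equation}
is globally asymptotically stable. How much stronger can the delayed interactions be made before this conclusion fails?

We call \eqref{eq:GLV} \emph{admissible} if $\tau>0$ and the standing assumptions of \cite{AM} hold:
\begin{itemize}
\item[(a)] $f_i$ and $g_i$ are continuous on $[0,\infty)$, vanish at $0$ and are positive elsewhere, and $f_i$ is strictly increasing and unbounded;
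\item[(b)] $\int_0^1 d\zeta/g_i(\zeta)=\infty$ and $\int_1^\infty f_i(\zeta)/g_i(\zeta)\,d\zeta=\infty$;
\item[(c)] each continuous initial function with values in ${\rm int}\,\R^n_+$ determines a unique solution, defined for all $t\ge0$.
\end{itemize}
The pair $A,B$ is \emph{absolutely stable} if, in every admissible system \eqref{eq:GLV} with an equilibrium in ${\rm int}\,\R^n_+$, that equilibrium is globally asymptotically stable in ${\rm int}\,\R^n_+$. Thus stability is required for all choices of $f_i$, $g_i$, $c_i$ and $\tau$.

When $A$ and $B$ are both lower triangular, diagonal Riccati stability depends only on their diagonal entries \cite[Theorem 3.2]{AM}. We study the simplest departure from this case, in which one delayed interaction closes a feedback loop. Let $n\ge2$, let $A$ be lower triangular and Hurwitz, and let
$$B=\beta E,\qquad E=e_1e_n^T.$$
Define $\bR(A)$ to be the largest $b\in[0,\infty]$ such that $A,\beta E$ is diagonally Riccati stable whenever $|\beta|<b$. Define $\bA(A)$ in the same way using absolute stability. The result of \cite{AM} says that $\bR(A)\le\bA(A)$.

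The \emph{cut rank} of $A$ is the largest rank of the blocks $(a_{ij})_{i>l,\,j\le l}$, $1\le l<n$; it is also known as the lower quasiseparable order \cite{EG}. Throughout, we write
$$k=\lfloor n/2\rfloor-1,$$
and $F_1=F_2=1$, $F_{l+1}=F_l+F_{l-1}$ are the Fibonacci numbers. For lower triangular Hurwitz matrices, we prove the following.
\begin{itemize}
\item For every $n\ge4$ there is a matrix $A_n$ of cut rank two, with entries in $\{0,\pm1,\pm2\}$, such that $\bA(A_n)=1$ and $\bR(A_n)=2^{-k/2}$ (Theorem \ref{thm:Main}). Allowing a non-diagonal $Q$ in \eqref{eq:Ricc} does not reduce this gap.
\item If the cut rank is at most two, then $\bA(A)\le2^{k/2}\bR(A)$, so these examples are extremal in their class in every dimension. If the cut rank is at most one, there is no gap (Theorem \ref{thm:Cut}).
\item For arbitrary cut rank, $\bA(A)\le\sqrt{F_{n-1}}\,\bR(A)$ (Theorem \ref{thm:Fib}).
\end{itemize}
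The worst-case gap is therefore exponential in $n$, with a base between $2^{1/4}\approx1.189$ and $((1+\sqrt5)/2)^{1/2}\approx1.272$.

Diagonal Lyapunov functions are a classical tool for Lotka-Volterra systems \cite{GOH,KB}. Explicit tests for diagonal Riccati stability beyond those of \cite{AM} were given in \cite{AMV}, including tests for two families of $3\times3$ pairs with $A$ triangular. For unstructured $P$ and $Q$, the inequality \eqref{eq:Ricc} is characterised in \cite{HUM}, where it is also shown to be conservative for a particular linear system.

It is known that global stability can hold without a diagonal Lyapunov function; see for instance \cite{KAR}. The closest work to ours is that of Wang, Shao and Dai \cite{WSD}. They prove that D-stability implies global stability for the classical three-species model without delay, by adding to Volterra's function a correction that depends on a linear combination of two coordinates. We use a correction of the same kind, and Lemma \ref{lem:Psi} is a version of their Lemma 2. Our contribution is to determine the size of the gap, for the whole class \eqref{eq:GLV} and any number of species, to the extent described above.

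We close this section with the facts that we shall quote. The symbols $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Euclidean inner product and norm. By a Schur complement, $P\succ0$ and $Q\succ0$ satisfy \eqref{eq:Ricc} if and only if
\begin{equation}
\label{eq:Schur}
R:=\begin{pmatrix}A^TP+PA+Q&PB\\B^TP&-Q\end{pmatrix}\prec0 .
\end{equation}
The next result is Theorem 2.1 of \cite{AM}, with its positive semi-definite test matrix written as a Gram matrix.

\begin{theorem}
\label{thm:AM}
The pair $A,B$ fails to be diagonally Riccati stable if and only if there are vectors $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_n$ in a Euclidean space, not all zero, such that
\begin{equation}
\label{eq:Test}
|\eta_i|\le|\xi_i|,\qquad\Big\langle\xi_i,\sum_{j=1}^na_{ij}\xi_j+\sum_{j=1}^nb_{ij}\eta_j\Big\rangle\ge0,\qquad1\le i\le n.
\end{equation}
\end{theorem}

For a symmetric matrix $\Theta$, let $\lambda(\Theta)$ be its largest eigenvalue and $\sigma(\Theta)$ the sum of its two largest eigenvalues. By Ky Fan's principle, $\sigma(\Theta)$ is the maximum of ${\rm trace}(\Pi\Theta)$ over orthogonal projections $\Pi$ of rank two \cite{HJ}. Finally, an equilibrium of a smooth retarded equation is unstable if its linearisation has a characteristic root with positive real part \cite[Chapter VII]{DIE}.

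\section{Diagonal Solutions for One Delayed Interaction}
\label{sec:Ricc}
In Sections \ref{sec:Ricc}--\ref{sec:Cut}, $A$ is lower triangular and Hurwitz. Dividing the $i$th rows of $A$ and $B$ by $|a_{ii}|$ can be compensated by rescaling $P$ in \eqref{eq:Ricc}, and $g_i$ and $c_i$ in \eqref{eq:GLV}. This divides both thresholds by $|a_{11}|$ and preserves the cut rank. We therefore assume that
$$a_{ii}=-1,\qquad1\le i\le n.$$

Given vectors $\xi_1,\dots,\xi_{n-1}$ in a Euclidean space, put $u_i=\sum_{j<i}a_{ij}\xi_j$ for $2\le i\le n$. We call these vectors a \emph{configuration} if
\begin{equation}
\label{eq:Conf}
|\xi_1|=1,\qquad\langle\xi_i,u_i-\xi_i\rangle\ge0\quad\mbox{for }2\le i\le n-1.
\end{equation}
These inequalities imply $|\xi_i|\le|u_i|$, and every configuration can be placed isometrically in $\R^n$. Hence $|u_n|$ attains a maximum over all configurations, which we denote by $\Gamma(A)$. We use the convention $1/0=\infty$.

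\begin{theorem}
\label{thm:Gamma}
The pair $A,\beta E$ is diagonally Riccati stable if and only if $|\beta|\Gamma(A)<1$. In particular, $\bR(A)=1/\Gamma(A)$. If $|\beta|\Gamma(A)\ge1$, then \eqref{eq:Ricc} has no solution with $P\succ0$ diagonal and $Q\succ0$ arbitrary.
\end{theorem}
\textbf{Proof:} Suppose that the pair is not diagonally Riccati stable, and take vectors as in Theorem \ref{thm:AM}. For $i\ge2$, \eqref{eq:Test} gives $\langle\xi_i,u_i-\xi_i\rangle\ge0$ and hence $|\xi_i|\le|u_i|$. If $\xi_1$ were zero, all of the vectors would be zero, so we may assume that $|\xi_1|=1$. The case $i=1$ of \eqref{eq:Test} now yields
\begin{equation}
\label{eq:Chain}
1\le|\beta||\eta_n|\le|\beta||\xi_n|\le|\beta||u_n|\le|\beta|\Gamma(A).
\end{equation}

Conversely, let $|\beta|\Gamma(A)\ge1$. Take a configuration with $|u_n|=\Gamma(A)$ and put $\xi_n=u_n$. Choose an orthogonal map $O$ with $O\xi_n={\rm sign}(\beta)\Gamma(A)\xi_1$, and put $\eta_i=O\xi_i$. Then \eqref{eq:Test} holds. Let $H$ be the Gram matrix of $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_n$. Its two diagonal blocks are equal, so for any diagonal $P={\rm diag}(p_1,\dots,p_n)\succ0$ and any symmetric $Q$,
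$${\rm trace}(HR)=2\sum_ip_i\Big\langle\xi_i,\sum_ja_{ij}\xi_j+\sum_jb_{ij}\eta_j\Big\rangle\ge0.$$
As $H\succeq0$ is non-zero, \eqref{eq:Schur} cannot hold. This proves the theorem.

\vspace{5mm}

Planar configurations are conveniently described by a polynomial. For $\delta=(\delta_2,\dots,\delta_{n-1})\in\mathbb C^{n-2}$, define recursively
\begin{equation}
\label{eq:Poly}
X_1=1,\qquad U_i=\sum_{j<i}a_{ij}X_j\quad(2\le i\le n),\qquad X_i=\delta_iU_i\quad(2\le i<n),
\end{equation}
and let $p_A(\delta)=U_n$. This polynomial has real coefficients and is affine in each variable. Consider the circle and semicircle
$$\mathcal C=\{\delta\in\mathbb C:|\delta|^2={\rm Re}\,\delta\},\qquad\mathcal C_-=\{\delta\in\mathcal C:{\rm Im}\,\delta\le0\}.$$
Both contain $0$ and $1$. If every $\delta_i$ lies on $\mathcal C$, then $X_1,\dots,X_{n-1}$ is a configuration in $\mathbb C=\R^2$. Therefore
\begin{equation}
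\label{eq:Planar}
\Gamma(A)\ge|p_A(\delta)|\qquad\mbox{for all }\delta\in\mathcal C^{n-2}.
\end{equation}

\section{A General Bound on the Gap}
\label{sec:Upper}
We first obtain a necessary condition for absolute stability from the classical model. Let
$$\gamma(A)=\max\{|p_A(\delta)|:\delta\in\mathcal C_-^{n-2}\}.$$

\begin{proposition}
\label{prop:Lin}
If $|\beta|\gamma(A)>1$, then some admissible system \eqref{eq:GLV} with $B=\beta E$ and $f_i(x)=g_i(x)=x$ has an unstable interior equilibrium. Consequently, $\bA(A)\le1/\gamma(A)$.
\end{proposition}
\textbf{Proof:} Given $\bar x\in{\rm int}\,\R^n_+$, put $c=-(A+B)\bar x$. The resulting system is admissible for every $\tau>0$. Indeed, on successive intervals of length $\tau$, the components $x_1,\dots,x_n$ can be found in turn from logistic equations with continuous growth rates.

Put $\delta_i(s)=\bar x_i/(s+\bar x_i)$ and
$$G(s)=\beta\,\delta_1(s)\,\delta_n(s)\,p_A(\delta_2(s),\dots,\delta_{n-1}(s)).$$
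The linearisation at $\bar x$ is $\dot w(t)={\rm diag}(\bar x)(Aw(t)+Bw(t-\tau))$. If ${\rm Re}\,s>0$ and $e^{s\tau}=G(s)$, then it has the solution $e^{st}(X_1,\dots,X_{n-1},\delta_n(s)U_n)^T$, where \eqref{eq:Poly} is evaluated at $\delta_i=\delta_i(s)$.

As $\bar x_i$ ranges over $(0,\infty)$, the number $\delta_i(\im)$ ranges over $\mathcal C_-\setminus\{0,1\}$, and it tends to $1$ as $\bar x_i\to\infty$. We can thus fix $\bar x$ with $|G(\im)|>1$. For $\nu$ in some interval $[0,\nu_0]$ with $\nu_0>0$, write
$$G(\nu+\im)=e^{\ell(\nu)+\im\theta(\nu)},$$
where $\ell>0$ and $\theta$ are continuous. For a large integer $m$, the function $\tau(\nu)=\theta(\nu)+2\pi m$ is positive, and $\nu\tau(\nu)-\ell(\nu)$ is negative at $0$ and positive at $\nu_0$. At a zero $\nu>0$ of the latter function, $s=\nu+\im$ is a characteristic root for the delay $\tau(\nu)$. The equilibrium is then unstable, as required.

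\vspace{5mm}

It remains to compare $\Gamma(A)$ with $\gamma(A)$. We do this by rounding an optimal configuration to a random point of $\{0,1\}^{n-2}$.

\begin{theorem}
\label{thm:Fib}
Every lower triangular Hurwitz matrix $A\in\R^{n\times n}$ satisfies
$$\bA(A)\le\sqrt{F_{n-1}}\;\bR(A).$$
\end{theorem}
\textbf{Proof:} By Theorem \ref{thm:Gamma} and Proposition \ref{prop:Lin}, it is enough to show that $\Gamma(A)^2\le F_{n-1}\gamma(A)^2$. Take a configuration in $\R^n$ with $|u_n|=\Gamma(A)$. By \eqref{eq:Conf}, for $2\le i\le n-1$ we can write
\begin{equation}
\label{eq:Split}
\xi_i=\pi_iu_i+h_i,\qquad h_i\perp u_i,\qquad0\le\pi_i\le1,\qquad|h_i|^2\le\pi_i(1-\pi_i)|u_i|^2.
\end{equation}
(If $u_i=0$, then $\xi_i=0$ and we take $\pi_i=0$.) Let the $\delta_i$ be independent random variables with values in $\{0,1\}$ and means $\pi_i$. Then the $X_i$ and $U_i$ in \eqref{eq:Poly} are real random variables. Let $L_l$ be the span of $X_1,\dots,X_l$, with the Euclidean norm $\|X\|=(\mathbb EX^2)^{1/2}$.

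We claim that for $1\le l\le n-1$ there is a linear map $T_l:L_l\to\R^n$, with $T_lX_j=\xi_j$ for $j\le l$, such that $\Theta_l=T_lT_l^*$ satisfies
\begin{equation}
\label{eq:Ind}
\lambda(\Theta_l)\le F_l,\qquad\sigma(\Theta_l)\le F_{l+1}.
\end{equation}
Note that $\Theta_l$ is the sum of the matrices $(T_lY)(T_lY)^T$ as $Y$ runs over any orthonormal basis of $L_l$. For $l=1$ we have $\Theta_1=\xi_1\xi_1^T$, and the claim holds.

Suppose that it holds for $l-1$. Then $U_l\in L_{l-1}$ and $T_{l-1}U_l=u_l$. Write
$$X_l=\pi_lU_l+Y_l,\qquad Y_l=(\delta_l-\pi_l)U_l.$$
By independence, $Y_l$ is orthogonal to $L_{l-1}$ and $\|Y_l\|^2=\pi_l(1-\pi_l)\|U_l\|^2$. If $Y_l=0$, then $\pi_l\in\{0,1\}$ or $u_l=0$. In either case $h_l=0$, and we may take $T_l=T_{l-1}$.

Otherwise, extend $T_{l-1}$ by setting $T_lY_l=h_l$, and put
$$a=u_l/\|U_l\|,\qquad b=h_l/\|Y_l\|.$$
Then $\Theta_l=\Theta_{l-1}+bb^T$, and \eqref{eq:Split} gives $a\perp b$ and $|b|\le|a|$. Since $a$ is the image under $T_{l-1}$ of a unit vector, the matrix $\Theta'=\Theta_{l-1}-aa^T$ is positive semi-definite. In particular $|a|^2\le\lambda(\Theta_{l-1})$, so
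$$\sigma(\Theta_l)\le\sigma(\Theta_{l-1})+|b|^2\le F_l+F_{l-1}=F_{l+1}.$$
Next, let $\Pi$ be the orthogonal projection onto a plane containing $a$ and a leading eigenvector of $\Theta'$. As $\lambda(aa^T+bb^T)=|a|^2$, we obtain
$$\lambda(\Theta_l)\le\lambda(\Theta')+|a|^2\le{\rm trace}(\Pi\Theta_{l-1})\le\sigma(\Theta_{l-1})\le F_l.$$
This establishes \eqref{eq:Ind}. Finally, since $\{0,1\}\subset\mathcal C_-$,
$$\Gamma(A)^2=|T_{n-1}U_n|^2\le F_{n-1}\,\mathbb E\,p_A(\delta)^2\le F_{n-1}\gamma(A)^2,$$
which is the desired inequality.

\section{Matrices of Low Cut Rank - A Sharper Bound}
\label{sec:Cut}
The bound of the previous section can be improved when the cut rank is at most two. This class contains every lower triangular matrix with $n\le5$, and every one whose non-zero entries lie on the diagonal and the first two subdiagonals. We begin by showing that the cut rank controls the dimension needed for an optimal configuration. The proof applies, one index at a time, a rank reduction of the type used by Barvinok \cite{BAR} and Pataki \cite{PAT}.

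\begin{lemma}
\label{lem:Dim}
If the cut rank of $A$ is at most $r$, where $r\ge1$, then $\Gamma(A)$ is attained by a configuration in $\R^r$.
\end{lemma}
\textbf{Proof:} Regard an optimal configuration as a linear map $M$ on $\R^{n-1}$ with $Me_j=\xi_j$. Put $w_i=\sum_{j<i}a_{ij}e_j$, so that $Mw_i=u_i$. Let
$$K_l={\rm span}\Big\{\sum_{j\le l}a_{ij}e_j:i>l\Big\},\qquad1\le l\le n-1.$$
Then $\dim K_l\le r$ and $w_{l+1}\in K_l$. For $l\ge2$, both $K_{l-1}$ and $K_l$ are contained in $J_l=K_{l-1}+\R e_l$, which has dimension at most $r+1$.

We construct inductively linear maps $M_l:{\rm span}(e_1,\dots,e_l)\to\R^r$ such that the vectors $M_le_1,\dots,M_le_l$ satisfy the conditions \eqref{eq:Conf} with index at most $l$, and $|M_lv|=|Mv|$ for $v\in K_l$. Since $w_n\in K_{n-1}$, the case $l=n-1$ proves the lemma. For $l=1$, let $M_1e_1$ be any unit vector.

Given $M_{l-1}$, consider the set $\mathcal H$ of positive semi-definite symmetric bilinear forms $h$ on $J_l$ such that
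$$h(v,v)=|Mv|^2\ \mbox{ for }v\in K_{l-1}\cup K_l,\qquad h(e_l,w_l-e_l)\ge0.$$
It contains the form $h_0(v,v')=\langle Mv,Mv'\rangle$. It is bounded, because $h$ is prescribed on $K_{l-1}$ and the Cauchy-Schwarz inequality gives $h(e_l,e_l)\le h(w_l,w_l)=|u_l|^2$.

We show that $\mathcal H$ contains a form of rank at most $r$. If $h_0$ is not such a form, then $\dim J_l=r+1$ and $h_0$ is positive definite. Choose two non-zero linear functionals on $J_l$, one vanishing on $K_{l-1}$ and the other on $K_l$. Their product is a non-zero quadratic form that vanishes on $K_{l-1}\cup K_l$. Let $\Delta$ be the associated symmetric bilinear form, with its sign chosen so that $\Delta(e_l,w_l-e_l)\ge0$. For $t\ge0$, the form $h_0+t\Delta$ belongs to $\mathcal H$ as long as it is positive semi-definite. Since $\mathcal H$ is bounded, there is a last such $t$, and the corresponding form is singular.

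Write the form of rank at most $r$ as $\langle Nv,Nv'\rangle$ with $N:J_l\to\R^r$. We have $|Nv|=|M_{l-1}v|$ on $K_{l-1}$. After composing $N$ with an orthogonal map of $\R^r$, we may therefore assume that $N=M_{l-1}$ on $K_{l-1}$. Extend $M_{l-1}$ by setting $M_le_l=Ne_l$. Then $M_l=N$ on $J_l$, so $M_l$ has the required properties.

\begin{theorem}
\label{thm:Cut}
Let $A\in\R^{n\times n}$ be lower triangular and Hurwitz.
\begin{itemize}
\item[(i)] If $A$ has cut rank at most one, and in particular if $n\le3$, then $\bA(A)=\bR(A)$.
\item[(ii)] If $A$ has cut rank at most two, then $\bA(A)\le2^{k/2}\bR(A)$.
\end{itemize}
\end{theorem}
\textbf{Proof:} In case (i), Lemma \ref{lem:Dim} provides an optimal configuration in $\R$, and we may take $\xi_1=1$. By \eqref{eq:Conf}, $\xi_i=\delta_iu_i$ with $\delta_i\in[0,1]$. Thus $\Gamma(A)=|p_A(\delta)|$ for some $\delta\in[0,1]^{n-2}$. As $p_A$ is affine in each variable, the coordinates of $\delta$ can be moved in turn to $0$ or $1$ without decreasing $|p_A|$. Hence $\Gamma(A)\le\gamma(A)$, and so $\bA(A)\le\bR(A)$. The reverse inequality is the result of \cite{AM}.

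In case (ii), there is an optimal configuration in $\mathbb C$ with $\xi_1=1$. Now $\xi_i=\delta_iu_i$ with $\delta_i$ in the closed disc bounded by $\mathcal C$. Moving the coordinates in turn to the boundary, we find $\delta\in\mathcal C^{n-2}$ with $|p_A(\delta)|\ge\Gamma(A)$. Since $p_A$ has real coefficients, we may replace $\delta$ by its complex conjugate. We can therefore assume that at most $\lfloor(n-2)/2\rfloor=k$ coordinates lie outside $\mathcal C_-$.

For any such coordinate,
$$p_A(\delta)=\delta_i\,p_A|_{\delta_i=1}+(1-\delta_i)\,p_A|_{\delta_i=0}.$$
On $\mathcal C$ we have $|\delta_i|^2+|1-\delta_i|^2=1$, and hence $|\delta_i|+|1-\delta_i|\le\sqrt2$. So $\delta_i$ can be replaced by $0$ or $1$ at the cost of a factor of at most $\sqrt2$ in $|p_A|$. After at most $k$ replacements all coordinates lie in $\mathcal C_-$. Thus $\Gamma(A)\le2^{k/2}\gamma(A)$, and (ii) follows from Theorem \ref{thm:Gamma} and Proposition \ref{prop:Lin}.

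\section{Generalised Lotka-Volterra Systems with an Exponential Gap}
\label{sec:LV}
We now construct matrices that attain the bound in Theorem \ref{thm:Cut} (ii). Let $n\ge4$ and $N=n-k$, so that $N=k+2$ for even $n$ and $N=k+3$ for odd $n$. For $z\in\R^n$, define linear forms $v_1,\dots,v_N$ by
$$v_1=z_1,\qquad v_{j+1}=\begin{cases}v_j+2z_{2j+1},&1\le j\le k,\\ z_{k+j+1},&k<j<N.\end{cases}$$
Note that $v_N=z_n$. The matrix $A_n$ is given by
\begin{equation}
\label{eq:An}
\begin{aligned}
(A_nz)_1&=-z_1,\\
(A_nz)_{2j}&=v_j-z_{2j},&&1\le j\le k,\\
(A_nz)_{2j+1}&=z_{2j}-v_j-z_{2j+1},&&1\le j\le k,\\
(A_nz)_{k+j+1}&=v_j-z_{k+j+1},&&k<j<N.
\end{aligned}
\end{equation}
It is lower triangular, with $-1$ on the diagonal and entries in $\{0,\pm1,\pm2\}$.

Consider the rows of the block $(a_{ij})_{i>l,\,j\le l}$ as linear forms. If $l=2m-1$ with $m\le k+1$, they are multiples of $v_m$. If $l=2m$ with $m\le k$, they span the same space as $v_m$ and $z_{2m}$. The only other block, which occurs for odd $n$, has a single row. Hence $A_n$ has cut rank two.

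\begin{example}
For $n=4$ the pair $A_n,\beta E$ is
$$\begin{pmatrix}-1&0&0&0\\1&-1&0&0\\-1&1&-1&0\\1&0&2&-1\end{pmatrix},\qquad\begin{pmatrix}0&0&0&\beta\\0&0&0&0\\0&0&0&0\\0&0&0&0\end{pmatrix}.$$
We shall see that it is absolutely stable for $|\beta|<1$, but diagonally Riccati stable only for $|\beta|<1/\sqrt2$.
\end{example}

Given an admissible system \eqref{eq:GLV} with an interior equilibrium $\bar x$, introduce the variables
$$y_i=\int_{\bar x_i}^{x_i}\frac{d\zeta}{g_i(\zeta)},\qquad z_i=f_i(x_i)-f_i(\bar x_i).$$
By (a) and (b), $y_i$ ranges over an interval $I_i=(-\infty,m_i)$ with $0<m_i\le\infty$. Moreover $z_i=\varphi_i(y_i)$, where $\varphi_i$ is an increasing homeomorphism of $I_i$ onto $(-f_i(\bar x_i),\infty)$ with $\varphi_i(0)=0$. The system becomes
\begin{equation}
\label{eq:yz}
\dot y(t)=Az(t)+Bz(t-\tau).
\end{equation}
The function $\Phi_i(y_i)=\int_0^{y_i}\varphi_i$ is positive for $y_i\ne0$, and by (a) and (b) it tends to infinity at both ends of $I_i$. The functional of \cite{AM} uses a weighted sum of the $\Phi_i$.

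We shall add terms that depend on $y_{2j}+y_{2j+1}$. They come from the infimal convolution construction of \cite[Lemma 2]{WSD}. We include a proof because our functions are only continuous and may be defined on half-lines.

\begin{lemma}
\label{lem:Psi}
Let $\varepsilon>0$ and $i\ne l$. There is a $C^1$ function $\Psi\ge0$ on $I_i+I_l$, with $\Psi(0)=0$, such that for all $y_i\in I_i$ and $y_l\in I_l$ the number $s=\Psi'(y_i+y_l)$ satisfies
\begin{equation}
\label{eq:Psi}
4(z_i-s)z_l\le\varepsilon z_i^2,\qquad|s|\le|z_i|+|z_l|/\varepsilon.
\end{equation}
\end{lemma}
\textbf{Proof:} Let $s_0=\max\{-f_i(\bar x_i),-f_l(\bar x_l)/\varepsilon\}<0$. The function
$$\chi(s)=\varphi_i^{-1}(s)+\varphi_l^{-1}(\varepsilon s),\qquad s>s_0,$$
is continuous and strictly increasing, and $\chi(0)=0$. It tends to $-\infty$ as $s\to s_0$ and to $m_i+m_l$ as $s\to\infty$. It is therefore a homeomorphism onto $I_i+I_l$, and we define $\Psi(y)=\int_0^y\chi^{-1}\ge0$.

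If $\chi(s)=y_i+y_l$, then the numbers $y_i-\varphi_i^{-1}(s)$ and $y_l-\varphi_l^{-1}(\varepsilon s)$ have sum zero. By monotonicity,
$$(z_i-s)(z_l-\varepsilon s)\le0.$$
Thus $s$ lies between $z_i$ and $z_l/\varepsilon$, and $(z_i-s)z_l\le\varepsilon s(z_i-s)\le\varepsilon z_i^2/4$. This gives \eqref{eq:Psi}.

\vspace{5mm}

In the next result we also allow an undelayed feedback term, and small perturbations of all entries of both matrices.

\begin{theorem}
\label{thm:Abs}
Let $n\ge4$ and $|\alpha|+|\beta|<1$. Then every pair in some neighbourhood of $A_n+\alpha E,\ \beta E$ in $\R^{n\times n}\times\R^{n\times n}$ is absolutely stable.
\end{theorem}
\textbf{Proof:} Choose $\varepsilon>0$ so that $q=1+3\varepsilon$ satisfies
\begin{equation}
\label{eq:q}
q^N(|\alpha|+|\beta|)<1.
\end{equation}
For $1\le j\le k$, let $\Psi_j$ be given by Lemma \ref{lem:Psi} with $i=2j$ and $l=2j+1$. Define
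\begin{align*}
S_0&=2\Phi_1(y_1),\\
S_j&=4\varepsilon\Phi_{2j}(y_{2j})+4\Phi_{2j+1}(y_{2j+1})+4\Psi_j(y_{2j}+y_{2j+1}),&&1\le j\le k,\\
S_j&=2\Phi_{k+j+1}(y_{k+j+1}),&&k<j<N.
\end{align*}
We first treat the unperturbed pair, for which \eqref{eq:yz} reads
$$\dot y=A_nz+v_0e_1,\qquad v_0=\alpha z_n(t)+\beta z_n(t-\tau).$$
The estimates below are pointwise: they hold for every $y$ and every value of $z(t-\tau)$.

If $j=0$ or $k<j<N$, then
\begin{equation}
\label{eq:Easy}
\dot S_j=2v_{j+1}(v_j-v_{j+1})\le v_j^2-v_{j+1}^2.
\end{equation}
Now let $1\le j\le k$, and write $a=z_{2j}$, $b=z_{2j+1}$ and $s=\Psi_j'(y_{2j}+y_{2j+1})$. The essential feature of \eqref{eq:An} is that $\dot y_{2j}+\dot y_{2j+1}=-b$. Using this, then $v_{j+1}=v_j+2b$, and finally \eqref{eq:Psi}, we find
\begin{align}
\dot S_j&=4\varepsilon a(v_j-a)+4b(a-v_j-b)-4sb\nonumber\\
&=4\varepsilon a(v_j-a)+4(a-s)b+v_j^2-v_{j+1}^2\nonumber\\
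&\le2\varepsilon(v_j^2-a^2)+\varepsilon a^2+v_j^2-v_{j+1}^2\nonumber\\
&=(1+2\varepsilon)v_j^2-v_{j+1}^2-\varepsilon z_{2j}^2.\label{eq:Key}
\end{align}

We combine these inequalities in the usual way for a cascade of dissipative systems \cite{WIL}. Put $W(y)=\sum_{j=0}^{N-1}q^{-j}S_j$. In the weighted sum of \eqref{eq:Easy} and \eqref{eq:Key}, the coefficient of $v_j^2$ for $1\le j<N$ is at most $q^{-j}(1+2\varepsilon)-q^{1-j}=-\varepsilon q^{-j}$. Hence
$$\dot W\le qv_0^2-q^{1-N}z_n^2-\varepsilon q^{-N}\Big(\sum_{j=1}^{N-1}v_j^2+\sum_{j=1}^kz_{2j}^2\Big).$$
The Cauchy-Schwarz inequality gives $v_0^2\le|\alpha|z_n(t)^2+|\beta|z_n(t-\tau)^2$. Also, the $n$ linear forms $v_1,\dots,v_N,z_2,z_4,\dots,z_{2k}$ determine $z$. In view of \eqref{eq:q}, there is therefore a constant $\mu>0$, depending only on $n,\alpha,\beta$ and $\varepsilon$, such that
$$\dot W+q|\beta|\big(z_n(t)^2-z_n(t-\tau)^2\big)\le-2\mu|z(t)|^2.$$
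Consequently, the functional
$$V=W(y(t))+\int_{t-\tau}^t\big(q|\beta|z_n(\theta)^2+\mu|z(\theta)|^2\big)\,d\theta$$
satisfies $\dot V\le-\mu\big(|z(t)|^2+|z(t-\tau)|^2\big)$.

Next, perturb each of the two matrices by a matrix of operator norm at most $\kappa$, and form $y$, $z$ and $V$ using the equilibrium of the perturbed system. By the second inequality in \eqref{eq:Psi}, $|\nabla W(y)|\le C|z|$, where $C$ depends only on $n$ and $\varepsilon$. The perturbation thus adds at most $C\kappa|z(t)|\,(|z(t)|+|z(t-\tau)|)$ to $\dot V$. If $\kappa\le\mu/(3C)$, we still have
\begin{equation}
\label{eq:Vdot}
\dot V\le-\tfrac{\mu}{2}|z(t)|^2.
\end{equation}
This bound on $\kappa$ is independent of $f_i$, $g_i$, $c_i$ and $\tau$.

Finally, each $\Phi_i$ occurs in $W$ with a positive coefficient, and all other terms of $V$ are nonnegative. The initial value of $V$ tends to zero as the initial function tends uniformly to $\bar x$. Hence \eqref{eq:Vdot} shows that $\bar x$ is stable and that every solution stays in a compact subset of ${\rm int}\,\R^n_+$. It follows that $\dot x$ is bounded, so $z$ is uniformly continuous. As $\int_0^\infty|z|^2\,dt<\infty$ by \eqref{eq:Vdot}, we conclude that $z(t)\to0$, that is, $x(t)\to\bar x$.

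\vspace{5mm}

We can now compute both thresholds for $A_n$.

\begin{theorem}
\label{thm:Main}
For every $n\ge4$,
$$\bA(A_n)=1,\qquad\bR(A_n)=2^{-k/2}.$$
Hence $2^{k/2}$ is the smallest constant $K$ such that $\bA(A)\le K\bR(A)$ for all lower triangular Hurwitz $A\in\R^{n\times n}$ of cut rank at most two.
\end{theorem}
\textbf{Proof:} Evaluate the forms $v_1,\dots,v_{k+1}$ at the numbers $X_i$ of \eqref{eq:Poly}. For $1\le j\le k$ we have $X_{2j}=\delta_{2j}v_j$ and $X_{2j+1}=\delta_{2j+1}(\delta_{2j}-1)v_j$. Thus, for even $n$,
\begin{equation}
\label{eq:Prod}
p_{A_n}(\delta)=\prod_{j=1}^k\big(1-2\delta_{2j+1}(1-\delta_{2j})\big).
\end{equation}
For odd $n$ there is an extra factor $\delta_{n-1}$, and we take $\delta_{n-1}=1$.

Setting every $\delta_i=1$ shows that $\gamma(A_n)\ge1$. So $\bA(A_n)\le1$ by Proposition \ref{prop:Lin}, and Theorem \ref{thm:Abs} gives equality.

Setting $\delta_{2j}=(1+\im)/2$ and $\delta_{2j+1}=(1-\im)/2$ makes each factor in \eqref{eq:Prod} equal to $1+\im$. These points lie on $\mathcal C$, so $\Gamma(A_n)\ge2^{k/2}$ by \eqref{eq:Planar}. Hence $\bR(A_n)\le2^{-k/2}$, and Theorem \ref{thm:Cut} (ii) gives both equality and the final assertion.

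\vspace{5mm}

\textbf{Comment:} In the variables $w=2\delta_{2j}-1$ and $w'=2\delta_{2j+1}-1$, each factor of \eqref{eq:Prod} is $(1+w-w'+ww')/2$. This is a form of the Clauser-Horne-Shimony-Holt expression \cite{CHSH}, and the factor $\sqrt2$ is the one familiar from Tsirelson's bound \cite{TSI}. Here it is attained by giving one species a phase lead and the other a phase lag. The Riccati inequality guards against this combination, although a self-limited species in the linearised model can only lag. Inequality \eqref{eq:Key} shows that admissible nonlinearities cannot produce the extra gain either.

\vspace{5mm}

Lastly, we show that the exponential gap also occurs without delay, and that the triangularity assumption in Theorem \ref{thm:Fib} cannot be dropped.

\begin{corollary}
\label{cor:Alpha}
Let $n=2k+2$ with $k\ge2$ even, and let $\alpha\ge0$. The pair $A_n+\alpha E,\ \beta E$ is absolutely stable if $\alpha+|\beta|<1$. It is diagonally Riccati stable if and only if $\alpha+|\beta|<2^{-k/2}$.
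\end{corollary}
\textbf{Proof:} The first statement is contained in Theorem \ref{thm:Abs}. If the pair is not diagonally Riccati stable, the argument leading to \eqref{eq:Chain} gives $1\le(\alpha+|\beta|)\Gamma(A_n)=(\alpha+|\beta|)2^{k/2}$.

For the converse, take the point $\delta$ used at the end of the previous proof, and conjugate the coordinates in half of the $k$ pairs. Then $p_{A_n}(\delta)=(1+\im)^{k/2}(1-\im)^{k/2}=2^{k/2}$. Put $\xi_i=X_i$ for $i<n$, $\xi_n=2^{k/2}$, and $\eta_i=\pm\xi_i$ according to the sign of $\beta$. These vectors satisfy \eqref{eq:Test} whenever $(\alpha+|\beta|)2^{k/2}\ge1$, so Theorem \ref{thm:AM} applies.

\vspace{5mm}

With $\beta=0$ and $k$ as in the corollary, the undelayed systems with matrix $A_n+\alpha E$ are absolutely stable for $0\le\alpha<1$, although this matrix has a diagonal Lyapunov solution only for $\alpha<2^{-k/2}$. With $n=6$ and $0<\alpha<1/2$, the non-triangular matrix $A=A_6+\alpha E$ has $\bR(A)=1/2-\alpha$ and $\bA(A)\ge1-\alpha$. The ratio of the thresholds is then unbounded in a fixed dimension.

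\section{Concluding Remarks}
For a lower triangular Hurwitz matrix with one delayed interaction from the last species to the first, diagonal Riccati stability gives the exact threshold for absolute stability when $n\le3$. From four species on it can be conservative, and the worst-case factor grows exponentially with $n$. We have determined this factor exactly for cut rank at most two, which covers all matrices with $n\le5$. For $n\ge6$ and unrestricted cut rank, we have shown only that it lies between $2^{k/2}$ and $\sqrt{F_{n-1}}$. Whether the lower value is always the correct one remains open.

\end{document}
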